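# Simulating memoryless sources with a cheating switcher

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the source coding game of Palaiyanur, Chang and Sahai, a cheating switcher sees the outputs of $m$ sources in advance and selects one available letter at each time. They suggested that such a switcher might turn independent sources with memory into a memoryless source. We study this for finite-alphabet sources that are *diffuse*: for a fixed $q<1$, each letter is absent from any $s$ prescribed times with probability at most $q^s$. For a fixed target distribution of full support, $O(2^{\log^* n})$ independent diffuse sources suffice to produce an exactly IID block of length $n$, whatever their memory. No constant number suffices: there is a stationary, mixing, diffuse source of which $\log^* n-O(1)$ copies are needed. If an independent IID source of full support is also available, a constant number of diffuse sources does suffice, even for infinite sequences. The main step shows that the intersection of $O(2^{\log^* n})$ independent spread subsets of an $n$-element set is stochastically dominated by a product measure.

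## I. Introduction

An IID source with distribution $p$ can be described to within distortion $D$ at rate $R_p(D)$, and at no lower rate [1]. Berger [2] replaced the source by an adversary, the switcher, who moves among $m$ IID sources without seeing their current outputs. Palaiyanur, Chang and Sahai [3] let the switcher see all outputs in advance. For independent IID sources $p_1,\dots,p_m$ they found that

$$R(D)=\max_{p\in\mathcal C}R_p(D),\qquad \mathcal C=\Big\{p:\ p(\mathcal V)\ge\prod_{l=1}^m p_l(\mathcal V)\ \text{ for all }\mathcal V\subseteq\mathcal X\Big\}.$$

The set $\mathcal C$ consists of the IID laws that the switcher can produce exactly. Their conclusion raises the case of independent sources with memory, and suggests that a cheating switcher might still produce a memoryless output.

Exact simulation is demanding, because even the least likely strings must receive the right probability. If $m$ independent copies of a source $\mathbf x$ can be switched into an IID output with distribution $p$, then for every letter $a$ and every set of times $S$,

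$$P(x_i\ne a\text{ for all }i\in S)^m\le(1-p(a))^{|S|}. \tag{1}$$

For $p$ of full support, these probabilities must therefore decay exponentially in $|S|$. We call such a source diffuse. Our main result is that, for a fixed decay rate and a fixed $p$ of full support, the worst-case number $m^*(n)$ of independent diffuse sources needed at block length $n$ satisfies

$$\log^* n-O(1)\ \le\ m^*(n)\ \le\ O(2^{\log^* n}).$$

The lower bound holds for every decay rate slower than that of the uniform IID source. Thus diffuseness falls short of being sufficient, but only barely: $2^{\log^* n}\le32$ for all $n\le 2^{65536}$.

The proof reduces the problem to covering an intersection of independent *spread* random sets by an IID random set. The closest earlier results are these.

- Liggett, Schonmann and Stacey [4] obtain exact domination by a product measure for dependence of bounded range.
- The spread lemma of Alweiss, Lovett, Wu and Zhang [5], sharpened by Frankston, Kahn, Narayanan and Park [6], allows arbitrary dependence but loses a factor $\log n$ in density. Used directly, it calls for order $\log\log n$ sources and gives only approximate simulation.
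- Li [8] solved the fractional form of Talagrand's discrete convexity problem [7]. Fang and Wang [9] adapted his argument to show that a spread set is dominated by a product measure after *independent thinning*; see also Park and Talagrand [10].

Sources with arbitrary memory supply no independent thinning. Our main contribution is a way to do without it.

Sections II and III give the notation and the game. The results are stated in Section IV, illustrated in Section V and proved in Section VI. Section VII lists what remains open.

## II. Definitions

The alphabet is $\mathcal X=\{1,\dots,k\}$ with $k\ge2$, and $[n]=\{1,\dots,n\}$. For a distribution $p$ on $\mathcal X$, let $p^n$ be its $n$-fold product and $p_{\min}=\min_a p(a)$. Put

$$\mathrm{twr}(0)=1,\qquad \mathrm{twr}(j+1)=2^{\mathrm{twr}(j)},\qquad \log^*n=\min\{j:\mathrm{twr}(j)\ge n\}.$$

A random set $Z$ is **$q$-spread** if $P(S\subseteq Z)\le q^{|S|}$ for every finite set $S$. A source $\mathbf x=(x_i)$ is **$q$-diffuse** if $\{i:x_i\ne a\}$ is $q$-spread for every letter $a$. This forces $q\ge1-1/k$, a value attained by the uniform IID source. A diffuse source need not be stationary, and some of its letters may be determined by the others.

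We write $W\sim\mu_\theta$ if $W$ contains each time independently with probability $\theta$. A random set $Z$ is **dominated by $\mu_\theta$** if it can be coupled with $W\sim\mu_\theta$ so that $Z\subseteq W$ almost surely.

Let $d$ be a nonnegative distortion measure with a finite reproduction alphabet and maximum value $d^*$. The distortion of a block is the average over its letters. Rates are in bits.

## III. The Source Coding Game with Memory

There are $m$ independent sources $\mathbf x_l=(x_{l,1},\dots,x_{l,n})$, each with an arbitrary law. The letters available at time $i$ form the set $V_i=\{x_{1,i},\dots,x_{m,i}\}$. The switcher knows the laws, sees all $mn$ letters, and may randomize. It must output a string $\mathbf y$ with $y_i\in V_i$ for every $i$.

Let $M(n,D)$ be the smallest size of a codebook whose expected distortion is at most $D$ against every strategy. The switcher **simulates** $p^n$ if some strategy gives $\mathbf y$ exactly that law.

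A strategy is the same as a coupling of $\mathbf y$ with the sources. By the theorem of Hall and Strassen [13], the switcher can simulate $p^n$ if and only if

$$P\big(A\cap(V_1\times\dots\times V_n)\ne\emptyset\big)\ge p^n(A)\quad\text{for all }A\subseteq\mathcal X^n. \tag{2}$$

This holds for arbitrary nonempty random sets $V_i$. For $n=1$ it is the description of $\mathcal C$.

Call a time **restricted** if some letter is unavailable, and let $T=\{i:V_i\ne\mathcal X\}$. If the $m$ sources are $q$-diffuse, then

$$T\text{ is }kq^{m/k}\text{-spread}. \tag{3}$$

Indeed, there are $k^{|S|}$ ways to name a missing letter at each time of $S$. Each way names some letter at least $|S|/k$ times, so it occurs with probability at most $q^{m|S|/k}$.

## IV. Main Results

**Theorem 1.** *Let $p$ have full support and let $q<1$.*

*(a) There is a constant $C=C(p,q)$ such that, for every $n$, the switcher can simulate $p^n$ from any $m\ge C\,2^{\log^* n}$ independent $q$-diffuse sources.*

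*(b) If $q>1-1/k$, there are a stationary, mixing, $q$-diffuse source and a constant $C'$ with the following property. With $1\le m\le\log^*n-C'$ copies of this source, every strategy has an output law at total variation distance more than $1/2$ from $p^n$.*

A single memoryless source removes the dependence on $n$. The region it guarantees resembles $\mathcal C$, with odds in place of probabilities.

**Theorem 2.** *Suppose the restricted set $T$ of $\mathbf x_1,\dots,\mathbf x_m$ is $\sigma$-spread, where $0<\sigma\le1$. Give the switcher one more independent source $\mathbf x_0$, IID with distribution $r$. Then it can simulate every $p$ in*

$$\mathcal C_\sigma(r)=\big\{p:\ p(\mathcal V)\,r(\mathcal V^c)\ge\sigma\, r(\mathcal V)\,p(\mathcal V^c)\ \text{ for all }\mathcal V\subseteq\mathcal X\big\},$$

*at every block length and for infinite sequences.*

By (3), $m$ independent $q$-diffuse sources together with $\mathbf x_0$ suffice as soon as $kq^{m/k}\le p_{\min}r_{\min}$.

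For $r$ of full support this gives a characterization. A source is diffuse if and only if, for each $p$ of full support, finitely many independent copies of it together with $\mathbf x_0$ simulate the infinite IID sequence with distribution $p$. For the "if" direction, choose $p(a)>r(a)$ and use (1) with the extra factor $(1-r(a))^{|S|}$ on the left.

Theorem 1 rests on the following statement about random sets.

**Theorem 3.** *Let $q,\theta\in(0,1)$. There is a constant $C=C(q,\theta)$ such that the intersection $Z$ of any $m$ independent $q$-spread subsets of $[n]$ satisfies the following.*

*(a) If $m\ge C2^j$ for an integer $j\ge0$, then $Z$ can be coupled with $W\sim\mu_\theta$ so that $Z\setminus W$ is $1/\mathrm{twr}(j)$-spread.*

*(b) If $m\ge C2^{\log^*n}$, then $Z$ is dominated by $\mu_\theta$.*

*Part (b) can fail when $m=\log^*n-C'$, for a constant $C'=C'(q)$.*

If the sources forget their past, the block length can be replaced by the length of the memory.

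**Corollary 1.** *Let $p$ have full support and let $q<1$. Cut time into consecutive blocks $I_1,I_2,\dots$ of length $h$. Suppose each source is $q$-diffuse on $I_j$ given any value of its letters on $I_1\cup\dots\cup I_{j-2}$, for every $j$. Then $C(p,q)\,2^{\log^*h}$ independent such sources suffice to simulate the infinite IID sequence with distribution $p$.*

This covers every diffuse source that is a function of a stationary, irreducible, aperiodic finite Markov chain. For such a source, conditioning on the distant past changes probabilities by a factor close to one.

Finally, the best rate for the coder approaches the memoryless value extremely fast as $m$ grows, uniformly in $n$.

**Corollary 2.** *Let $p$ have full support and let $q<1$. With $m\ge C(p,q)2^j$ independent $q$-diffuse sources, for all $n$ and $D$,*

$$\frac1n\log_2M(n,D)\ge R_p\Big(D+\frac{d^*}{\mathrm{twr}(j)}\Big).$$

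*On the other hand, for Hamming distortion and $m$ copies of the source in Theorem 1(b), there is a constant $C'$ with*

$$\limsup_{n\to\infty}\frac1n\log_2M(n,0)\le\log_2k-\frac1{\mathrm{twr}(m+C')}.$$

## V. An Example

Use the alphabet $\{0,1\}$ and start from two independent sequences of fair bits. In the first, cut time into triples and overwrite one uniformly chosen position of each triple by $1$. In the second, take the same triples in groups of $27$ and overwrite one uniformly chosen triple of each group by $111$.

Both overwritten sets are $1/3$-spread. Each source therefore shows any prescribed pattern on $s$ times with probability at most $(2/3)^s$. Yet the overwritten sets meet in every group, and at that time both sources emit $1$. The switcher can never output a whole group of $81$ zeros, so it cannot simulate fair bits. The source in Theorem 1(b) repeats this obstruction at infinitely many scales.

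Now take any five independent binary sources obeying the bound $(2/3)^s$. Their restricted set is $\sigma$-spread with $\sigma=2(2/3)^5=64/243$. Add an independent IID Bernoulli$(1/4)$ source. By Theorem 2, the switcher can produce an infinite IID Bernoulli sequence with any parameter in $[64/793,\,81/145]$. This interval contains $1/2$.

## VI. Proofs

Couplings that share a variable are combined by sampling conditionally on that variable.

### A. Covering one spread set

The first lemma is a version with continuous labels of the thinning theorem in [9]. The idea of testing the spread condition against a nonnegative expansion of a quadratic form is Li's [8], and a second-moment form of it appears in [10].

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be IID with $P(\xi_i\ge s)=1/(1+s)$ for $s\ge0$, and let $Z\subseteq[n]$ be $q$-spread. There is a coupling of $Z$, $\xi$ and a copy $\xi'$ of $\xi$ in which $\xi'$ is independent of $Z$ and $\xi_i\le q\xi_i'$ for all $i\in Z$.*

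*Proof.* Take $\xi'$ independent of $Z$. Put $\zeta_i=q\xi_i'$ for $i\in Z$ and $\zeta_i=\infty$ otherwise. By Strassen's theorem [13], a coupling with $\xi\le\zeta$ exists if $P(\xi\in G)\le P(\zeta\in G)$ for every closed increasing $G\subseteq[0,\infty]^n$.

Rounding down to finer and larger finite grids expresses $G$ as a decreasing intersection of finite unions of orthants $O_u=\{s:s\ge u\}$, with $u\in[0,\infty)^n$. We may thus assume that $G$ is a nonempty union of this kind. Let $g=P(\xi\in G)>0$.

By inclusion and exclusion,

$$1_G=\sum_u c_u\frac{1_{O_u}}{P(\xi\in O_u)},$$

where the sum is finite, the $c_u$ are real, and each $u$ lies in $G$. Taking expectations gives $\sum_u c_u=g$. For $S\subseteq[n]$, let

$$Q_S=\sum_{u,v}c_uc_v\prod_{i\in S}\min(u_i,v_i)=\int_{[0,\infty)^S}\Big(\sum_uc_u\prod_{i\in S}1(s_i\le u_i)\Big)^2ds\ \ge0.$$

Since $P(\xi\in O_u\cap O_v)=P(\xi\in O_u)P(\xi\in O_v)\prod_i(1+\min(u_i,v_i))$, we have

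$$\sum_SQ_S=E[1_G(\xi)^2]=g.$$

Now define

$$H=\sum_uc_u\frac{1(\zeta\in O_u)}{P(\zeta\in O_u\mid Z)}.$$

Then $E[H]=g$, and $H=0$ unless $\zeta\in G$. The same computation gives

$$E[H^2\mid Z]=\sum_{u,v}c_uc_v\prod_{i\in Z}\Big(1+\frac{\min(u_i,v_i)}q\Big)=\sum_{S\subseteq Z}q^{-|S|}Q_S .$$

Because $Z$ is $q$-spread, $E[H^2]\le\sum_SQ_S=g$. The Cauchy–Schwarz inequality yields $g^2\le g\,P(\zeta\in G)$, as required. ∎

The next lemma makes a coupling log-concave while barely changing its conditional means. It is an approximate form of the maximum-entropy coupling of Hua, Song and Tudose [11, Proposition 3.3]. We include a proof.

**Lemma 2.** *Let $Z$ take finitely many values, and let it be coupled with a vector $\tau$ that has a density $\rho$ on $[0,1]^n$. For any $\delta>0$ there is another coupling in which the density of $\tau$ given $Z=z$ is $\rho f_z$ with $f_z$ log-concave, and each $E[\tau_i\mid Z=z]$ has changed by at most $\delta$.*

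*Proof.* Let $\nu$ be the law of $Z$, restricted to its support. Fix $\gamma>0$. For $\alpha_z\in\mathbb R$ and $\lambda_z\in\mathbb R^n$, define, under the given coupling,

$$\Psi(\alpha,\lambda)=E\Big[\ln\sum_z\nu(z)e^{\alpha_z+\lambda_z\cdot\tau}-\alpha_Z-\lambda_Z\cdot\tau+\frac\gamma2|\lambda_Z|^2\Big].$$

We have $\Psi(0,0)=0$. Keeping only the term $z=Z$ in the sum shows that $\Psi\le0$ implies

$$\gamma E|\lambda_Z|^2\le 2E[-\ln\nu(Z)]. \tag{4}$$

Adding one constant to all $\alpha_z$ does not change $\Psi$, so we may impose $E[\alpha_Z]=0$. For bounded $\lambda$ we then have $\Psi\ge\max_z\alpha_z-O(1)$. Hence $\{\Psi\le0\}$ is compact and $\Psi$ has a minimizer.

At a minimizer put

$$f_z(s)=\frac{e^{\alpha_z+\lambda_z\cdot s}}{\sum_{z'}\nu(z')e^{\alpha_{z'}+\lambda_{z'}\cdot s}}.$$

Each $f_z$ is log-concave, and $\sum_z\nu(z)f_z=1$. The gradient of $\Psi$ vanishes, which says that

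$$\int\rho f_z=1,\qquad \int s\,\rho(s)f_z(s)\,ds=E[\tau\mid Z=z]-\gamma\lambda_z .$$

So the densities $\rho f_z$ define a coupling. By (4), $\gamma\lambda_z\to0$ as $\gamma\to0$. ∎

We use three standard facts.

- *Prékopa–Leindler inequality* [14]: if nonnegative functions satisfy $h(\frac{x+y}2)^2\ge f(x)g(y)$ for all $x,y$, then $(\int h)^2\ge\int f\int g$.
- Marginals of log-concave functions are log-concave [14].
- A nonnegative variable $X$ with a log-concave density satisfies $E[X^2]\le2(EX)^2$ [15].

**Lemma 3.** *Let $K=25000$. Every $q$-spread $Z\subseteq[n]$ can be coupled with IID uniform variables $U_1,\dots,U_n$ on $[0,1]$ so that, for all values $z$ of $Z$, all $S\subseteq z$ and all $t\ge1$,*

$$P(U_i\ge Kqt\text{ for all }i\in S\mid Z=z)\le e^{-t|S|}.$$

*Proof.* Put $\beta=Kq$. We may assume that $\beta<1$ and $S\neq\emptyset$.

*Step 1: uniform labels with small conditional means.* In the coupling of Lemma 1, let $\tau_i=\sqrt{\xi_i/(1+\xi_i)}$. These variables are IID with the log-concave density $2s$ on $[0,1]$. For $i\in z$,

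$$E[\tau_i\mid Z=z]\le\sqrt q\,E\sqrt{\xi_i'}=\tfrac\pi2\sqrt q .$$

By Lemma 2 we may make the conditional laws log-concave, with these means at most $1.58\sqrt q$. Then the variables $\tilde U_i=\tau_i^2$ are IID uniform, and $E[\tilde U_i\mid Z=z]\le2(1.58)^2q\le5q$ for $i\in z$.

*Step 2: a change of variables.* Let $\psi(s)=\min(s,\beta)$. Let $F$ be the distribution function whose density on $[0,1]$ is proportional to $\psi$. It is convex on $[0,1]$, so $F(s)\le s$. Also $F(s)\ge s^2/(2\beta)$ for $s\le\beta$, and $F(s)\ge s/2$ for $\beta\le s\le1$.

Redefine $\tau_i=F^{-1}(\tilde U_i)$, so that $\tau_i\le(2\beta\tilde U_i)^{1/2}+2\tilde U_i$. For $i\in z$,

$$E[\tau_i\mid Z=z]\le\sqrt{10\beta q}+10q=510q<\beta/48 .$$

Apply Lemma 2 again. Given $Z=z$, the vector $\tau$ now has a density $\pi(s)$ proportional to $f_z(s)\prod_i\psi(s_i)$, and these means remain at most $\beta/48$. All probabilities below are conditional on $Z=z$.

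*Step 3: the tail at $\beta$.* Define subsets of $[0,1]^n$ by

$$A=\Big\{x:\sum_{i\in S}x_i\le\beta|S|/24\Big\},\qquad B=\{y:y_i\ge\beta\text{ for all }i\in S\}.$$

Markov's inequality gives $P(\tau\in A)\ge1/2$. For $x\in A$ and $y\in B$, the inequality of arithmetic and geometric means gives

$$\prod_{i\in S}\psi(x_i)\psi(y_i)\le\Big(\frac{\beta^2}{24}\Big)^{|S|},\qquad\text{while}\qquad\prod_{i\in S}\psi\Big(\frac{x_i+y_i}2\Big)^2\ge\Big(\frac{\beta^2}4\Big)^{|S|}.$$

The other factors of $\pi$ are log-concave, so $\pi(\frac{x+y}2)^2\ge6^{|S|}\pi(x)\pi(y)$. By Prékopa–Leindler, $1\ge6^{|S|}P(\tau\in A)P(\tau\in B)$. Hence $P(\tau\in B)\le2\cdot6^{-|S|}\le e^{-|S|}$.

*Step 4: all larger tails.* The function $\phi(u)=P(\tau_i\ge u\text{ for all }i\in S)$ is a marginal of a log-concave function, and $\phi(0)=1$. Thus $\phi(t\beta)\le\phi(\beta)^t\le e^{-t|S|}$ for $t\ge1$. The variables $U_i=F(\tau_i)\le\tau_i$ have the required property. ∎

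Say that $Z$ is **$(\theta,\eta)$-covered** if it can be coupled with $W\sim\mu_\theta$ so that $Z\setminus W$ is $\eta$-spread. The property persists when $\theta$ or $\eta$ increases. Taking $W=\{i:U_i<\theta\}$ in Lemma 3 shows that

$$\text{a }q\text{-spread set is }\big(\theta,e^{-\theta/(Kq)}\big)\text{-covered whenever }Kq\le\theta\le1. \tag{5}$$

### B. Intersections of independent spread sets

We would like to apply (5) again to the remainder $Z\setminus W$, using a second IID set independent of $W$. For that, the remainder must be spread *given* $W$, whereas it may be nearly a function of $W$. With two independent sets we can get around this by letting each cover act as a one-time pad for the other.

**Lemma 4.** *Let $Z_1$ and $Z_2$ be independent and $(\theta,\eta)$-covered, with $0<\theta\le1/2$. Then $Z_1\cap Z_2$ can be coupled with $W\sim\mu_\theta$ so that $(Z_1\cap Z_2)\setminus W$ is $2\sqrt\eta$-spread given each value of $W$.*

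*Proof.* Take independent pairs $(Z_1,W_1)$ and $(Z_2,W_2)$ as in the definition, and put $L_l=Z_l\setminus W_l$. Using fresh independent coins, place $i$ in $W$ with probability

$$\begin{cases}1&\text{if $i$ is in both $W_1$ and $W_2$},\\0&\text{if $i$ is in exactly one of them},\\\theta/(1-\theta)&\text{if $i$ is in neither.}\end{cases}$$

Given $(Z_1,W_1)$, the events $\{i\in W\}$ are independent. Each has probability $\theta$, whether or not $i\in W_1$. So $W\sim\mu_\theta$, and $W$ is independent of $L_1$. By symmetry it is also independent of $L_2$.

Since $W_1\cap W_2\subseteq W$, we have $(Z_1\cap Z_2)\setminus W\subseteq L_1\cup L_2$. If $S\subseteq L_1\cup L_2$, then $S$ splits into parts $S_1\subseteq L_1$ and $S_2\subseteq L_2$. There are $2^{|S|}$ splittings. Looking only at the larger part, each has probability at most $\eta^{|S|/2}$ given $W$. ∎

*Proof of Theorem 3(a) and (b).* Choose $\kappa_0\ge\max\{8/\theta,\,16K\ln(16K)\}$ and put

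$$\theta_0=\theta/4,\qquad\kappa_{j+1}=e^{\kappa_j/(8K)},\qquad\theta_{j+1}=\theta_j+1/\kappa_j .$$

The numbers $u_j=\kappa_j/(16K)$ satisfy $u_{j+1}=e^{2u_j}/(16K)\ge e^{u_j}$. Therefore $\kappa_j\ge\mathrm{twr}(j)$ and $\kappa_{j+1}\ge2\kappa_j$. It follows that $\theta_j\le\theta/4+2/\kappa_0\le\theta/2$.

Choose $m_0$ with $\theta_0/(Kq^{m_0})\ge4\ln\kappa_0$. We claim that the intersection of any $m_02^j$ independent $q$-spread sets is $(\theta_j,\kappa_j^{-4})$-covered.

For $j=0$ the intersection is $q^{m_0}$-spread, and (5) applies.

For the inductive step, split $m_02^{j+1}$ sets into two equal groups and apply Lemma 4 to the two intersections. This gives $W\sim\mu_{\theta_j}$ and a remainder $L$ such that

$$L\text{ is }2\kappa_j^{-2}\text{-spread given each value of }W. \tag{6}$$

For each value of $W$, apply (5) to $L$ with density $1/\kappa_j$. We obtain $W'\sim\mu_{1/\kappa_j}$ for which $L\setminus W'$ is spread with parameter $e^{-\kappa_j/(2K)}=\kappa_{j+1}^{-4}$. The conditional law of $W'$ does not depend on $W$, so $W\cup W'$ is an IID set of density at most $\theta_{j+1}$. This proves the claim. Additional sets only shrink the intersection, so (a) follows.

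For (b), take $j=\log^*n+c$. If $c=c(\theta)$ is large enough, then $2n\kappa_j^{-2}\le(\theta/2)^n$ for every $n$. With $m_02^{j+1}$ sets, (6) gives

$$P(L\ne\emptyset\mid W)\le(\theta/2)^n.$$

The right side is the probability that $\mu_{\theta/2}$ gives to the whole set $[n]$. Given $W$, we can therefore couple $L$ with $W'\sim\mu_{\theta/2}$ so that $W'=[n]$ whenever $L\ne\emptyset$. Then $Z\subseteq W\cup W'$, which is an IID set of density at most $\theta$. ∎

### C. Achievability for the switcher

To verify (2) we replace an arbitrary set $A$ by a monotone event. This is a weighted form of the shifting argument of Alon and Frankl [16], [17].

For $t\in(0,1]^n$, a **$(p,t)$-tree** is a rooted tree of strings of depth $n$ in which the letters extending each node of depth $i-1$ have total $p$-probability at least $t_i$. A set $A\subseteq\mathcal X^n$ *contains* the tree if it contains all of its leaves.

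**Lemma 5.** *If $t$ is uniform on $(0,1]^n$, then $A$ contains a $(p,t)$-tree with probability $p^n(A)$.*

*Proof.* The case $n=0$ is trivial. For $n\ge1$, let $A_a$ be the set of continuations in $A$ of the first letter $a$. Let $B$ be the set of letters $a$ for which $A_a$ contains a $(p,(t_2,\dots,t_n))$-tree. Then $A$ contains a $(p,t)$-tree exactly when $t_1\le p(B)$. By induction, this has probability $E[p(B)]=\sum_ap(a)p^{n-1}(A_a)=p^n(A)$. ∎

**Lemma 6.** *Let $V_1,\dots,V_n$ be nonempty random subsets of $\mathcal X$, and let $p$ have full support. If $T=\{i:V_i\ne\mathcal X\}$ is dominated by $\mu_{p_{\min}}$, then (2) holds.*

*Proof.* Couple the sets with a uniform $t$ so that $t_i>1-p_{\min}$ for all $i\in T$. Suppose $A$ contains a $(p,t)$-tree, and walk down it from the root. At a time $i\in T$, every letter extends the current node, so any available letter will do. At a time $i\notin T$, some letter extends the node, and every letter is available. The walk ends in $A\cap(V_1\times\dots\times V_n)$. Lemma 5 now gives (2). ∎

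*Proof of Theorem 1(a).* Choose $m_1$ with $kq^{m_1/k}\le1/2$, and divide the sources into groups of size $m_1$. By (3), the restricted sets of the groups are independent and $1/2$-spread. Their intersection contains $T$. Apply Theorem 3(b) with $\theta=p_{\min}$, and then Lemma 6. ∎

*Proof of Theorem 2.* Apply Lemma 1 to $T$, and put $t_i=1/(1+\xi_i)$ and $t_i'=1/(1+\xi_i')$. Both vectors are uniform on $(0,1]^n$, and $t'$ is independent of $T$.

Let $i\in T$, and let $B\subseteq\mathcal X$ satisfy $p(B)\ge t_i$. Since $p\in\mathcal C_\sigma(r)$,

$$\sigma\,r(B^c)p(B)\le p(B^c)r(B)\le\xi_i\,p(B)r(B)\le\sigma\xi_i'\,p(B)r(B).$$

Hence $r(B^c)\le\xi_i'r(B)$, that is, $r(B)\ge t_i'$.

Let $A_T$ be the projection of $A$ onto the coordinates in $T$. Suppose $A$ contains a $(p,t)$-tree. At each time outside $T$, keep only one child of every node, and then delete these coordinates. What remains is an $(r,(t_i')_{i\in T})$-tree contained in $A_T$. Applying Lemma 5 twice, the second time given $T$, we get

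$$p^n(A)\le E\big[r^{|T|}(A_T)\big]=P\big((x_{0,i})_{i\in T}\in A_T\big).$$

On the last event the switcher can produce a string of $A$. It follows $\mathbf x_0$ on $T$ and has a free choice elsewhere. This proves (2).

For infinite sequences, extend the couplings for the first $n$ times arbitrarily and take a weak subsequential limit. The laws of the sources, the IID law of the output and the constraints $y_i\in V_i$ all pass to the limit. ∎

*Proof of Corollary 1.* Divide the sources into two halves, each large enough for the proof of Theorem 1(a) at block length $h$. Treat the odd blocks in order, using the first half. Given all earlier odd blocks, these sources are independent and $q$-diffuse on the current block. Their restricted set in that block can therefore be covered by a set with conditional law $\mu_{p_{\min}}$. The resulting cover of the odd blocks is IID.

Cover the even blocks in the same way using the second half. The two covers are independent and their union contains $T$. Apply Lemma 6 and pass to the limit as above. ∎

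*Proof of the first part of Corollary 2.* Group the sources as for Theorem 1(a). Theorem 3(a) gives $W\sim\mu_{p_{\min}}$ with $P(i\in T\setminus W)\le1/\mathrm{twr}(j)$ for every $i$. Enlarge $V_i$ to $\mathcal X$ for $i\in T\setminus W$. By Lemma 6, the enlarged sets admit a selection $\mathbf y'$ with law $p^n$.

Let the switcher output $y_i'$ whenever it is available, and any available letter otherwise. A codebook with distortion at most $D$ against this strategy has distortion at most $D+d^*/\mathrm{twr}(j)$ on $\mathbf y'$. Shannon's converse [1] gives the bound. ∎

### D. Converse for the switcher

The construction iterates the intersecting spread family of Lovett, Solomon and Zhang [12], in which a whole block meets a transversal of the blocks.

Fix $\epsilon>0$ and an integer $c\ge1$ with $2^{-c}\le\epsilon$. For $j\ge1$ put

$$\epsilon_j=2^{-(j+c)},\qquad b_1=1,\qquad N_j=\epsilon_j^{-b_j},\qquad B_j=b_jN_j,\qquad b_{j+1}=2B_j+1 .$$

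Independently for each level $j$, cut the integers by a stationary renewal process into blocks of length $B_j$ or $B_j+1$, the two lengths being equally likely. Divide the first $B_j$ positions of each block into $N_j$ runs of length $b_j$, and mark one run uniformly at random. Let $Z_j$ be the set of marked positions, and let $Z=\bigcup_jZ_j$.

**Lemma 7.** *The set $Z$ is $\epsilon$-spread. Any $m$ copies of $Z$ have a common point in every interval of length $b_{m+1}$. Moreover $b_{m+1}\le\mathrm{twr}(m+c')$, where $c'$ depends only on $c$.*

*Proof.* Condition on the level-$j$ blocks. A nonempty set of $s$ positions in one block is entirely marked with probability at most $1/N_j\le\epsilon_j^s$ if $s\le b_j$, and with probability zero otherwise. Different blocks are marked independently, so $Z_j$ is $\epsilon_j$-spread. Summing over assignments of levels to the points of $S$ gives $P(S\subseteq Z)\le(\sum_j\epsilon_j)^{|S|}\le\epsilon^{|S|}$.

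An interval of length $b_{m+1}=2B_m+1$ contains a whole level-$m$ block of copy $m$. It therefore contains a run of length $b_m$ marked in that copy. This run in turn contains a run of length $b_{m-1}$ marked in copy $m-1$. Continuing down to copy $1$ gives a common point.

Finally, $j\le b_j$, so $b_{j+1}\le2^{(j+c+2)b_j}\le2^{(c+3)b_j^2}$. The numbers $v_j=3(c+3)b_j^2$ then satisfy $v_{j+1}\le3(c+3)2^{2v_j/3}\le2^{v_j}$. This gives the tower bound. ∎

Take $\epsilon=q$. For a suitable $C'$, the intersection of $\log^*n-C'$ copies of $Z\cap[n]$ is never empty, so no $\mu_\theta$ with $\theta<1$ dominates it. This is the last assertion of Theorem 3.

*Proof of Theorem 1(b) and the second part of Corollary 2.* Take $\epsilon=kq-k+1>0$. Let the source emit $1$ on $Z$ and independent uniform letters elsewhere. For every letter $a$,

$$P(x_i\ne a\text{ for all }i\in S)\le E\prod_{i\in S}\Big(1-\frac1k+\frac{1(i\in Z)}k\Big)\le\Big(1-\frac1k+\frac\epsilon k\Big)^{|S|}=q^{|S|}.$$

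Each $Z_j$ is a function of a stationary irreducible finite Markov chain, which is aperiodic because $B_j$ and $B_j+1$ are coprime. The source is thus a factor of a countable independent product of mixing processes. Hence it is stationary and mixing.

Put $b=b_{m+1}$. By Lemma 7, every output of the switcher has a $1$ in every window of length $b$. Under $p^n$ this event has probability at most

$$(1-p_{\min}^b)^{\lfloor n/b\rfloor},$$

which is at most $1/e$ once $n\ge b(p_{\min}^{-b}+1)$. By the tower bound on $b$, that inequality holds whenever $m\le\log^*n-C'$ with $C'$ large enough. The total variation distance is then at least $1-1/e>1/2$.

There are also at most $(k^b-1)^{\lfloor n/b\rfloor}k^b$ possible outputs. Listing all of them gives zero Hamming distortion at limiting rate at most $\log_2k-1/(bk^b)$. The tower bound on $b$ completes the proof. ∎

## VII. Conclusion

A cheating switcher can remove all memory from independent diffuse sources and produce any IID source of full support. In the worst case the number of sources must grow with the block length, but no faster than $2^{\log^*n}$. A bounded number suffices if one source is IID with full support, or if the sources forget their past as in Corollary 1.

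Two questions remain open. First, the bounds $\log^*n$ and $2^{\log^*n}$ do not match. Our proof doubles the number of sources for each exponential gained, while the construction in Section VI-D spends only one source per exponential.

Second, the strategies here use the whole block in advance, whereas for IID sources the current letters are enough [3]. We do not know whether a switcher limited to present and past letters can achieve Theorem 1(a) or Theorem 2.
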